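# Why does the grand coalition last? A short proof of the persistence dichotomy for nested binding agreements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heitzig (2026) studies a Markov process in which far-sighted players sign and terminate nested agreements. The grand coalition is efficient, and signatories share surplus in positive proportions. His central result holds in equilibrium at every discount factor: a grand state entered from another state is absorbing, and every absorbing state is grand, the latter subject to a no-ties criterion if termination is unilateral. With the same proviso, the process either settles at a grand state or cycles for ever among non-grand states.

We give a short, self-contained proof under the same hypotheses. It uses the Bellman equation and one lemma, which says that every feasible move is matched, for one of its movers, by a transition that actually occurs. These two tools also give four of Heitzig's sufficient conditions for reaching a grand state, and his exclusion of deterministic cycles. Three statements become stronger. With three players, no condition on ties is needed. With positive coalitional gains, the admissible range of small discount factors is larger. When favourite moves are realised, every closed communicating class is aperiodic.

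## 1 Introduction

### 1.1 The question

When agreements can be revoked, full cooperation can fail in three ways. The grand coalition may form and then break up, the players may stop short of it, or they may regroup without end. Heitzig (2026, Theorems 4.2, 4.3, 4.5 and Corollary 4.6) shows that only the third possibility remains in his model, provided that certain ties are absent when termination is unilateral. This *dichotomy* organises his paper, and we take it, together with the three theorems that make it up, as his main theorem.

We ask how little is needed to prove it. Theorem 4.1 below contains all four statements. We then test the method on *arrival*, the question of when the third possibility can be excluded too.

### 1.2 Related models

*Processes of coalition formation.* The framework of discounted evaluations and self-confirming transition probabilities is due to Konishi and Ray (2003). Gomes and Jehiel (2005) and Hyndman and Ray (2007) study long-run efficiency in related bargaining processes. The nested states and the sharing rule come from Heitzig and Kornek (2018). We use no result of these papers.

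*The earlier proof.* The only previous proof we know is Heitzig's, and several of our ingredients are his:

- the observation that a termination at a grand state has a *shadow* at the state from which the grand agreement is signed;
- the welfare comparison under unanimous termination;
- the reversal argument for three players;
- the removal of agreements one at a time from the top;
- the idea of examining a player's best state on a cycle.

In particular, parts (a) and (b) of Theorem 4.1 are shortened forms of his arguments. Our Lemma 3.1 extends the idea of his objection lemma, which concerns the merger of all players on a closed class, to arbitrary moves at a single state.

### 1.3 The argument in outline

Two changes account for the simplification.

*Compare a move with the actual successors.* Heitzig proves a lemma on chains of dominations and a non-stalling lemma (his Lemmas 3.10 and 3.11). His objection lemma (Lemma 5.2) then distinguishes whether a merger is unprofitable, dominated, or nobody's favourite. His theorem on cycles (Theorem 6.6) needs a further case analysis for staying put. We consider instead the moves whose movers prefer the target to *every* successor of the current state. Such a move is automatically profitable, and anything dominating it is again such a move. This observation replaces all four arguments.

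*Follow one player through one exit.* To show that absorbing states are grand, Heitzig treats the two termination rules separately. Under one he invokes persistence. Under the other he determines all transitions out of a grand state and solves for every player's evaluation there. We take one player who does not gain from the merger of all players, and one exit from the resulting grand state that hurts her. That exit exhibits the forbidden tie. The argument covers both rules, does not use persistence, and solves no equation.

### 1.4 A map of the results

Table 1 lists the results. The axioms (E1)–(E3) are stated in Section 2.4. The discount factor $\delta$ is arbitrary except in Theorem 5.1, and either termination rule is allowed unless one is named.

| Result | Conclusion | Axioms | Further hypotheses | Heitzig (2026) |
|---|---|---|---|---|
| Thm 4.1(a) | entered grand states are absorbing | E1 | none | Thms 4.2, 4.3 |
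| Thm 4.1(b) | all grand states are absorbing | E1 | unanimous termination | Thm 4.2 |
| Thm 4.1(c), (d) | absorbing states are grand; dichotomy | E1, E2 | if unilateral: no ties, or all grand states absorbing | Thm 4.5, Cor. 4.6 |
| Thm 5.1 | arrival within $n-1$ moves | E1, E2 | positive gains, small $\delta$ | Thm 5.1 |
| Thm 5.2 | arrival | E1, E2 | $n=3$ | Thm 5.3 |
| Thm 5.3 | arrival | E3 | $(\star)$, all grand states absorbing | Thm 5.6 |
| Thm 6.1 | closed communicating classes are aperiodic | E3 | none | Thm 6.6 |
| Thm 7.1 | arrival within $n-1$ moves | E1, E2 | far-sighted sharing, long-run gains | Thm 7.8 |

*Table 1. The results, their hypotheses beyond Section 2.3, and their counterparts.*

## 2 The model

The model is Heitzig's, in slightly lighter notation.

### 2.1 States

There is a finite set $N$ of $n\ge2$ players. A *state* $x$ is a family of subsets of $N$, called *agreements*. Each has at least two members, and any two are disjoint or nested. The maximal agreements are *top-level*. Together with the singletons of the players they do not cover, they form a partition $P(x)$ of $N$.

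A state is *grand* if it contains $N$. Each grand state equals $g_x:=x\cup\{N\}$ for exactly one non-grand state $x$.

### 2.2 Moves

A move $m$ at $x$ has a target $\tau(m)$ and a non-empty set $R(m)$ of *movers*, whose consent it needs. There are three kinds.

- **Merge.** For a union $K$ of at least two blocks of $P(x)$, the target is $x\cup\{K\}$ and $R(m)=K$. The case $K=N$ is called *merge-all*.
- **Termination** of $K\in x$. The target is $x_K:=\{L\in x: K\not\subseteq L\}$. Under the *unanimous* rule, $R(m)$ is the top-level agreement containing $K$. Under the *unilateral* rule there is one such move for each $j\in K$, with $R(m)=\{j\}$.
- **Stay** of a player $j$. The target is $x$ and $R(m)=\{j\}$.

No termination has a grand target, and no merge is available at a grand state. So the only way into $g_x$ from another state is merge-all at $x$, and the only ways out are terminations.

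Every termination $m$ at $g_x$ has a *shadow*: a move at $x$ with the same target, whose movers all belong to $R(m)$. If $m$ terminates $N$, take the stay of one of its movers. If $m$ terminates $K\ne N$, then $(g_x)_K=x_K$, so take the termination of $K$ at $x$, by the same player if the rule is unilateral.

### 2.3 Payoffs

Player $i$ receives $\pi_i(x)$ per period at $x$. Put $V:=\sum_i\pi_i$. We maintain two assumptions, except that Section 7 replaces the second.

**Assumption 2.1 (Efficiency).** All grand states have the same total payoff $V^*$, and $V(x)<V^*$ for every non-grand $x$.

**Assumption 2.2 (Sharing).** For every state $x$ and top-level $K\in x$, there are positive shares $s_i(x,K)$, $i\in K$, summing to one, with

$$
\pi_i(x)-\pi_i(x\setminus\{K\})=s_i(x,K)\sum_{j\in K}\bigl(\pi_j(x)-\pi_j(x\setminus\{K\})\bigr).\tag{1}
$$

Taking $K=N$ gives, for every non-grand $x$ and every player $i$,

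$$
\pi_i(g_x)-\pi_i(x)=s_i(g_x,N)\bigl(V^*-V(x)\bigr)>0.\tag{2}
$$

### 2.4 Evaluations and equilibrium

Fix $\delta\in(0,1)$ and a stochastic matrix $p$ on the states. Call $y$ a *successor* of $x$ if $p_{x\to y}>0$, and an *exit* of $x$ if also $y\neq x$. A state without exits is *absorbing*. A set of states is *closed* if it contains all successors of its members.

The *evaluations* are the unique solution of

$$
\ell_i(x)=(1-\delta)\pi_i(x)+\delta\,\ell_i^+(x),
\qquad \ell_i^+(x):=\sum_y p_{x\to y}\,\ell_i(y).\tag{3}
$$

At $x$, player $i$ ranks states by $\ell_i$, and places $x$ above any other state of equal value. Write $\succeq_i^x$ for this total preorder and $\succ_i^x$ for its strict part. For moves at $x$:

- $m$ is *profitable* if $\ell_i(\tau(m))\ge\ell_i^+(x)$ for all $i\in R(m)$;
- $m'$ *dominates* $m$ if $R(m')\subseteq R(m)$ and $\tau(m')\succ_i^x\tau(m)$ for all $i\in R(m')$.

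Let $\mathcal C(x)$ be the set of profitable undominated moves at $x$. A *favourite* of a player $i\in N$ is an element of $\mathcal C(x)$ whose target she ranks highest under $\succeq_i^x$. The process is an *equilibrium* if the following hold at every $x$.

- **(E1)** Every exit of $x$ is the target of a move in $\mathcal C(x)$.
- **(E2)** If $\mathcal C(x)$ contains a move other than a stay, then $x$ has an exit.
- **(E3)** The target of every favourite is a successor of $x$.

A move in $\mathcal C(x)$ whose target is an exit is called *realised*. For such a move,

$$
\ell_j(\tau(m))>\ell_j(x)\qquad\text{for all }j\in R(m),\tag{4}
$$

since otherwise the stay of $j$ would dominate it.

## 3 Preliminaries

### 3.1 The Bellman equation as a balance

Rearranging (3) gives

$$
(1-\delta)\bigl(\ell_i(x)-\pi_i(x)\bigr)
=\delta\sum_{y\neq x}p_{x\to y}\bigl(\ell_i(y)-\ell_i(x)\bigr).\tag{5}
$$

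Thus $\ell_i(x)-\pi_i(x)$ has the sign of $i$'s expected gain from the next transition. In particular, $\ell=\pi$ at absorbing states.

We also obtain the usual maximum principle. At a maximiser of $\ell_i$ on a non-empty closed set $C$, the right side of (5) is at most zero. The same applies to the sum of (5) over $i$, at a maximiser of $\sum_i\ell_i$ over all states. Hence

$$
\max_C\ell_i\le\max_C\pi_i,
\qquad\text{and}\qquad
\sum_i\ell_i(x)\le V^*\ \text{ for all }x.\tag{6}
$$

### 3.2 Every move is matched

Call a move $m$ at $x$ *matched* if $z\succeq_i^x\tau(m)$ for some mover $i\in R(m)$ and some successor $z$ of $x$.

**Lemma 3.1 (Matching).** *Assume (E3), or assume (E2) and that $x$ is absorbing. Then every move at $x$ is matched.*

*Proof.* Suppose that the set $U$ of unmatched moves at $x$ is non-empty. A move lies in $U$ exactly when all its movers strictly prefer its target to every successor. So every move in $U$ is profitable, and a move dominating a member of $U$ is itself in $U$.

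Domination is irreflexive and transitive, because each $\succ_i^x$ is, and because sets of movers are non-empty and can only shrink. The finite set $U$ therefore has a member $m$ dominated by nothing in $U$, and hence by nothing at all. Thus $m\in\mathcal C(x)$.

Under (E3), a favourite of any $i\in R(m)$ leads to a successor that matches $m$, a contradiction. If $x$ is absorbing, then $x$ itself matches every stay, so $m$ is not a stay, contradicting (E2). ∎

## 4 Persistence: where the process can stop

The following is Heitzig's Criterion 4.4. It is relevant only under unilateral termination.

**No-ties criterion.** If $x$ is absorbing and non-grand, $K\in x$ and $j\in K$, then $\ell_j(x_K)\ne\ell_j(x)$.

**Theorem 4.1 (Persistence and dichotomy).** *Let $\delta\in(0,1)$ and let $p$ satisfy (E1).*

*(a) Under either termination rule, a grand state that is entered with positive probability from another state is absorbing.*

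*(b) Under unanimous termination, every grand state is absorbing.*

*Assume in addition (E2) and at least one of the following: all grand states are absorbing, termination is unanimous, or the no-ties criterion holds.*

*(c) Every absorbing state is grand.*

*(d) Every closed communicating class is either a single grand state or a set of at least two non-grand states. If there is no class of the second kind, the process is almost surely absorbed at a grand state.*

*Proof.* Throughout, $x$ is non-grand and $h=g_x$.

(a) Suppose that a move is realised at $h$. By (4), its movers strictly prefer its target to $h$. Its shadow therefore dominates merge-all at $x$, so $h$ is never entered.

(b) Every termination at $h$ has all players as movers. If $h$ had an exit, (4) and (5) would give $\ell_i(h)>\pi_i(h)$ for all $i$. Then $\sum_i\ell_i(h)>V^*$, contrary to (6).

(c) Suppose that $x$ is absorbing, so that it is its own only successor. By Lemma 3.1, merge-all is matched: some player $i$ has $\ell_i(h)\le\ell_i(x)$. By (2), $\ell_i(x)=\pi_i(x)<\pi_i(h)$. Hence $\ell_i(h)<\pi_i(h)$, and (5) gives an exit $y$ of $h$ with

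$$
\ell_i(y)<\ell_i(h)\le\ell_i(x).\tag{7}
$$

So $h$ is not absorbing, and $y\ne x$. Take a realised move from $h$ to $y$. By (4), $i$ is not among its movers. Termination is therefore unilateral, and the move has a single mover $j\in K$, where $K\in x$ and $y=x_K$.

Player $j$ could instead have terminated $N$ and reached $x$. Her move is undominated, so $\ell_j(y)\ge\ell_j(x)$. Its shadow at $x$ is matched, so $\ell_j(y)\le\ell_j(x)$. This tie violates the criterion. All three alternative hypotheses have now failed, a contradiction.

(d) A closed class with one state is grand by (c). In a larger class every state is both entered and left, so none is grand by (a). Finally, a finite Markov chain almost surely enters a closed communicating class. ∎

## 5 Arrival: three sufficient conditions

We say that *arrival holds* if, from every initial state, the process is almost surely absorbed at a grand state. Both termination rules are allowed from here on.

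### 5.1 Small discount factors

Let $\sigma$ be the minimum of $\pi_i(x)-\pi_i(x\setminus\{K\})$ over all states $x$, top-level $K\in x$ and $i\in K$. By (1), $\sigma>0$ says that every top-level agreement has positive surplus. Put $D:=\max_i(\max\pi_i-\min\pi_i)$.

**Theorem 5.1 (Small $\delta$).** *Assume (E1), (E2), $\sigma>0$ and $\delta\le\sigma/(\sigma+D)$. Then every termination is dominated by a stay, all grand states are absorbing, and arrival holds with at most $n-1$ changes of state.*

This range of $\delta$ strictly contains Heitzig's, which is $\delta<c/(c+2D)$ for a constant $0<c\le\sigma$.

*Proof.* All values of $\ell_i$ and $\ell_i^+$ are averages of values of $\pi_i$. So for top-level $K\in x$ and $i\in K$, equation (3) gives $\ell_i(x)-\ell_i(x\setminus\{K\})\ge(1-\delta)\sigma-\delta D\ge0$. That is,

$$
\ell_i(x\setminus\{K\})\le\ell_i(x)
\qquad\text{for all $x$, top-level }K\in x\text{ and }i\in K.\tag{8}
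$$

Now let $K\in x$ be any agreement, and remove the agreements containing it one by one, largest first. Each is top-level when removed, so (8) gives $\ell_i(x_K)\le\ell_i(x)$ for all $i\in K$. Every termination of $K$ has a mover in $K$, whose stay therefore dominates it.

Thus only merges are realised, and grand states are absorbing. Each merge reduces $|P(x)|$, so the process is almost surely absorbed after at most $n-1$ changes of state. The final state is grand by Theorem 4.1(c). ∎

### 5.2 Three players

**Theorem 5.2 ($n=3$).** *Assume (E1), (E2) and $n=3$. Then arrival holds for every $\delta\in(0,1)$, without assuming the no-ties criterion.*

*Proof.* Suppose that a non-grand state $x$ is absorbing. The proof of Theorem 4.1(c), together with (4), gives an exit $y\ne x$ of $h=g_x$ and a player $j$ with

$$
\ell_j(h)<\ell_j(y)=\ell_j(x).
$$

The derivation of (7) then applies to $j$, and gives an exit $y'$ of $h$ with $\ell_j(y')<\ell_j(h)$. So $x,y,y'$ are three distinct targets of terminations at $h$. But with three players a state has at most two agreements. Hence absorbing states are grand, and the dichotomy follows as in Theorem 4.1(d).

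The non-grand states are $\emptyset$ and the states $\{K\}$ with $|K|=2$. A class of two or more of them contains some $\{K\}$, which it must enter from $\emptyset$ and leave to $\emptyset$. A mover of the termination is also a mover of the merge. By (4) she gains strictly in both directions, which is impossible. ∎

### 5.3 When grand states are better for everyone

**Theorem 5.3.** *Assume (E3), that all grand states are absorbing, and that*

$$
\pi_i(h)>\pi_i(y)\qquad\text{for all players $i$, grand $h$ and non-grand $y$.}\tag{$\star$}
$$

*Then arrival holds for every $\delta\in(0,1)$.*

*Proof.* Otherwise there is a closed class $C$ of non-grand states. Merge-all at $x\in C$ is matched, so for some $i$ and some $z\in C$,

$$
\pi_i(g_x)=\ell_i(g_x)\le\ell_i(z)\le\max_C\pi_i,
$$

using (6). This contradicts $(\star)$. ∎

Under (E1) and unanimous termination, Theorem 4.1(b) supplies the hypothesis on grand states.

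Heitzig's condition of small distributional stakes is a special case of $(\star)$. Let the shares be proportional to fixed weights $w_i>0$ summing to one. Let $\gamma$ be the minimum of $V^*-V$, and $S_i$ the maximum minus the minimum of $\psi_i:=\pi_i-w_iV$, all taken over non-grand states. For non-grand $x$ and $y$, (2) gives

$$
\pi_i(g_x)-\pi_i(y)=\psi_i(x)-\psi_i(y)+w_i\bigl(V^*-V(y)\bigr)\ge w_i\gamma-S_i .
$$

So $(\star)$ holds if $S_i<w_i\gamma$ for all $i$.

## 6 Cycles: none is periodic

**Theorem 6.1 (Aperiodicity).** *Assume (E3), and let $C$ be a closed communicating class. If $x$ maximises some player's evaluation on $C$, then $p_{x\to x}>0$. Hence $C$ is aperiodic. In particular, it is not a deterministic cycle of two or more states.*

*Proof.* Let $x$ maximise $\ell_j$ on $C$. The stay of $j$ is matched, so some successor $z\in C$ of $x$ satisfies $z\succeq_j^x x$. Since $\ell_j(z)\le\ell_j(x)$ and ties favour $x$, we have $z=x$. ∎

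## 7 Far-sighted surplus sharing

Under *far-sighted sharing*, Assumption 2.2 is replaced by the same requirement with $\ell$ in place of $\pi$. There are *long-run gains* if $\sum_{j\in K}\bigl(\ell_j(x)-\ell_j(x\setminus\{K\})\bigr)\ge0$ for every state $x$ and every top-level $K\in x$.

**Theorem 7.1.** *Assume (E1), (E2), far-sighted sharing and long-run gains. Then the conclusions of Theorem 5.1 hold for every $\delta\in(0,1)$.*

*Proof.* The hypotheses give (8) directly. The rest of the proof of Theorem 5.1 uses Assumption 2.2 only in its appeal to Theorem 4.1(c), which needs (2) at an absorbing non-grand state $x$. By then $g_x$ is known to be absorbing too. So $\ell=\pi$ at both states, and far-sighted sharing at $g_x$ is exactly (2). ∎

Heitzig's Theorem 7.8 words the first conclusion as the absence of profitable terminations. What his proof establishes is domination by a stay, which is the form stated here.

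## 8 Discussion

**Where the assumptions enter.** Lemma 3.1 and Theorems 4.1(a) and 6.1 hold for arbitrary payoffs. Theorem 4.1(b) needs only that grand states maximise total payoff. Parts (c) and (d) need only the inequality in (2), that merge-all raises every player's per-period payoff. Lemma 3.1 does not use the nesting of agreements at all.

**What is not addressed.** We take (E1)–(E3) as given, and do not revisit Heitzig's bargaining implementation, his existence result, or his other results outside Table 1. Nor do we decide his question whether an equilibrium can cycle at random among non-grand states. Theorem 6.1 restricts such an equilibrium: it must pause, with positive probability, at each player's best state in the class.

## References

Gomes, A., and Jehiel, P. (2005). Dynamic processes of social and economic interactions: On the persistence of inefficiencies. *Journal of Political Economy* 113(3), 626–667.

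Heitzig, J. (2026). Does the grand coalition form? Persistence, arrival, and the role of the sharing rule in a dynamic process of nested binding agreements. arXiv:2608.17766.

Heitzig, J., and Kornek, U. (2018). Bottom-up linking of carbon markets under far-sighted cap coordination and reversibility. *Nature Climate Change* 8(3), 204–209.

Hyndman, K., and Ray, D. (2007). Coalition formation with binding agreements. *Review of Economic Studies* 74(4), 1125–1147.

Konishi, H., and Ray, D. (2003). Coalition formation as a dynamic process. *Journal of Economic Theory* 110(1), 1–41.
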